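# Belief Evolution Through Shifted Levels: A Short Proof of a Corrected Representation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Hunter and Delgrande characterize the belief change due to an action followed by an observation by shifting a total pre-order along the action. We give a short, self-contained proof of this characterization in their setting of finite deterministic transition systems. The published definition of the shift needs a correction: as printed, the theorem holds only if every action permutes the states. Our shift agrees with theirs in that case, and makes the theorem true for all such systems. The proof treats an ordering as a list of sets that may overlap, and it does not assume the Katsuno–Mendelzon representation theorem. The same calculation proves their result relating belief evolution to elementary Situation Calculus theories.

## 1. Introduction

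Suppose that an agent with beliefs $\kappa$ executes an action $A$ and then observes $\alpha$. There are two natural ways to compute its new beliefs. It can trace $\alpha$ back through $A$, revise $\kappa$, and then apply $A$. It can also carry its plausibility ordering forward through $A$ and select the most plausible states of $\alpha$. The first procedure is the *belief evolution* of Hunter and Delgrande (2011). Their representation theorem (Propositions 8 and 9 of that paper) says that the two procedures define the same class of operators:

$$(\kappa * \alpha^{-1}(A))\diamond A \;=\; \min(\alpha,\ \text{shifted ordering}).$$

We prove this by working with the levels of an ordering instead of comparisons between states. To find the levels, we revise by the set of all states, remove the result, and repeat. To shift the ordering, we apply the action to each level.

### 1.1 Contributions

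The main contribution is the proof in §4, which uses no outside result. When the action changes nothing, the theorem reduces to the representation theorem of Katsuno and Mendelzon (1991), which the original proof cites in both directions. Here the hard direction takes one application of one postulate to the levels just described, and the action is handled by one identity between sets.

A second contribution concerns the statement. The published shift makes the theorem false whenever an action merges two states, so we prove it with a corrected shift. We add no hypothesis on the transition system or the revision operator. Our result includes the printed theorem for every system in which that theorem is true, and the correction is forced on the possible outcomes of the action.

Finally, the same identity gives a brief proof of the correspondence with the Situation Calculus (their Proposition 10). The individual ideas that we use have precedents, which are credited in §5.1.

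## 2. Preliminaries

### 2.1 Motivating Example

We use a small variant of the litmus problem of Moore (1985), as extended by Hunter and Delgrande. A strip of paper is dipped in acid. The strip is white litmus paper ($a$), red litmus paper ($b$), white plain paper ($c$), or red plain paper ($d$). Dipping sends $a$ to $b$ and fixes the other states.

The agent believes that the state is $a$, and regards $b,c,d$ as equally implausible. It dips the strip and sees that it is red. This is what it expected, so it should now believe that the state is $b$.

### 2.2 Transition Systems and Belief Update

Let $S$ be a finite non-empty set of states, such as the interpretations of a finite propositional signature. Belief states and observations are subsets of $S$. Hunter and Delgrande assume that every action is executable in every state, and they define pre-images for deterministic systems (their Definition 5). An action is therefore a function $A:S\to S$. Update and pre-image are given by

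$$X\diamond A=\{A(s)\mid s\in X\},\qquad \alpha^{-1}(A)=\{s\mid A(s)\in\alpha\}.$$

We say that $\alpha$ is *possible after* $A$ if $(S\diamond A)\cap\alpha\neq\emptyset$, or equivalently if $\alpha^{-1}(A)\ne\emptyset$.

We fix a transition system and a belief state $\kappa$ throughout. No condition below relates two different initial belief states, so operators defined on all belief states are handled one $\kappa$ at a time.

### 2.3 Belief Revision

For sets of states, the AGM postulates (Alchourrón, Gärdenfors, & Makinson, 1985) take the following form. An *AGM revision operator* $*$ satisfies, for all $X,\beta\subseteq S$:

**R1.** $\kappa*\beta\subseteq\beta$.

**R2.** If $\kappa\cap\beta\neq\emptyset$, then $\kappa*\beta=\kappa\cap\beta$.

**R3.** If $\beta\neq\emptyset$, then $\kappa*\beta\neq\emptyset$.

**R4.** If $(\kappa*X)\cap\beta\neq\emptyset$, then $\kappa*(X\cap\beta)=(\kappa*X)\cap\beta$.

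In the usual numbering, R1 is postulate 2, R2 combines 3 and 4, R3 is 5, and R4 combines 7 and 8. Postulates 1 and 6 are automatic for sets of states.

A *faithful ranking* is a total pre-order on $S$ in which the members of $\kappa$ are tied and lie strictly below all other states.

### 2.4 Belief Evolution

A *combined belief change operator* assigns a belief state $\kappa\circ\langle A,\alpha\rangle$ to each action $A$ and observation $\alpha$. It is a *belief evolution operator* if, for some AGM revision operator $*$, it satisfies the two postulates of Hunter and Delgrande.

**I1.** If $\alpha$ is possible after $A$, then $\kappa\circ\langle A,\alpha\rangle=(\kappa*\alpha^{-1}(A))\diamond A$.

**I2.** Otherwise, $\kappa\circ\langle A,\alpha\rangle=\kappa\diamond A$.

Thus a possible observation is used to revise the initial beliefs, and an impossible one is discarded.

**Example** In the litmus problem, $\kappa=\{a\}$ and $\alpha=\{b,d\}$, so $\alpha^{-1}(dip)=\{a,b,d\}$. By R2 and I1, every belief evolution operator returns $\{a\}\diamond dip=\{b\}$.

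## 3. Shifting an Ordering

### 3.1 Shifting Levels

Let $L=\langle L_0,\dots,L_m\rangle$ be a list of subsets of $S$, which may overlap. Let $\le_L$ be the total pre-order that compares states by the index of their first occurrence in $L$. States that never occur are tied in last place. Define

$$L[\beta]=\text{the first non-empty set among } L_0\cap\beta,\ \dots,\ L_m\cap\beta,$$

with $L[\beta]=\emptyset$ if there is none. If $L_i$ is the first entry that meets $\beta$, then no state of $\beta$ occurs earlier, so the minimal states of $\beta$ are those in $L_i$. Hence

$$\min(\beta,\le_L)=L[\beta]\quad\text{whenever some entry of $L$ meets $\beta$.}\tag{1}$$

Every total pre-order on $S$ equals $\le_L$, where $L$ lists its equivalence classes in increasing order. We call these classes its *levels*. The pre-order is faithful just in case $L_0=\kappa$ or $\kappa=\emptyset$.

**Definition 1** *Let $L$ be the list of levels of a faithful ranking. The shift of the ranking by $A$ is $\le_{L\diamond A}$, where*

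$$L\diamond A=\langle L_0\diamond A,\dots,L_m\diamond A\rangle.$$

*The operator defined by the ranking is*

$$\kappa\circ\langle A,\alpha\rangle=\begin{cases}\min(\alpha,\le_{L\diamond A})&\text{if $\alpha$ is possible after $A$,}\\ \kappa\diamond A&\text{otherwise.}\end{cases}\tag{2}$$

**Example** The levels in the litmus problem are $\langle\{a\},\{b,c,d\}\rangle$. Dipping turns them into $\langle\{b\},\{b,c,d\}\rangle$. The observation $\{b,d\}$ meets the first entry, and the result is $\{b\}$.

### 3.2 The Published Shift

Equation (2) is Definition 15 of Hunter and Delgrande, except that they use the following relation in place of $\le_{L\diamond A}$ (their Definition 14):

$$s\sqsubseteq s'\iff t\le_L t'\text{ for some $t,t'$ with $A(t)=s$ and $A(t')=s'$.}$$

If $A$ is a permutation of $S$, each state has exactly one predecessor, and $\sqsubseteq$ is the same as $\le_{L\diamond A}$.

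If $A$ is not a permutation, some state $u$ has no predecessor. Nothing is related to $u$ by $\sqsubseteq$, so $u\in\min(S,\sqsubseteq)$. But for $\alpha=S$, I1 requires a non-empty subset of $S\diamond A$. Reading "minimal" as "least" does not help, because $S$ then has no least element. So no ranking yields a belief evolution operator, and both directions of the printed theorem fail.

It is not enough to ignore the states without predecessors.

**Example** In the litmus problem, $b$ and $d$ are tied and both are fixed by dipping. Hence $b\sqsubseteq d$ and $d\sqsubseteq b$, so $\min(\{b,d\},\sqsubseteq)=\{b,d\}$. Both states have predecessors, yet we saw in §2.4 that every belief evolution operator returns $\{b\}$.

Hunter and Delgrande describe their shift as an ordering whose minimal elements are $\kappa\diamond A$. Definition 1 has this property for every non-empty $\kappa$.

## 4. Characterizing Belief Evolution Through Levels

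This section contains the entire proof. We begin with the only fact that we need about actions.

**Observation 1** *Let $L$ be a list of sets that cover $S$. If $\alpha$ is possible after $A$, then*

$$\min(\alpha,\le_{L\diamond A})=(L\diamond A)[\alpha]=L[\alpha^{-1}(A)]\diamond A.$$

**Proof** The entries of $L\diamond A$ cover $S\diamond A$, so (1) gives the first equality. For each $i$,

$$(L_i\diamond A)\cap\alpha=(L_i\cap\alpha^{-1}(A))\diamond A,\tag{3}$$

since both sides equal $\{A(s)\mid s\in L_i,\ A(s)\in\alpha\}$. A set is empty exactly when its update is empty. Taking the first $i$ for which the sets in (3) are non-empty therefore gives the second equality. $\square$

We first pass from rankings to operators.

**Proposition 1** *In a finite deterministic transition system, the operator defined by a faithful ranking as in Definition 1 satisfies I1 and I2 for some AGM revision operator.*

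**Proof** Let $L$ be the list of levels, and put $\kappa*\beta=L[\beta]$. By Observation 1, the two cases of (2) are I1 and I2.

R1 holds by definition, and R3 holds because the levels cover $S$. If $\kappa$ meets $\beta$, then $L_0=\kappa$, which gives R2. For R4, suppose that $L[X]$ meets $\beta$, and let $L_i$ be the first level that meets $X$. Then $L_i$ is also the first level that meets $X\cap\beta$, so $L[X\cap\beta]=L_i\cap X\cap\beta=L[X]\cap\beta$. $\square$

For the converse, the revision operator supplies the levels.

**Proposition 2** *In a finite deterministic transition system, let $\circ$ satisfy I1 and I2 for an AGM revision operator $*$. Then $\circ$ is defined by a faithful ranking as in Definition 1.*

**Proof** Put $X_0=S$ and, as long as $X_i\neq\emptyset$, put

$$L_i=\kappa*X_i,\qquad X_{i+1}=X_i\setminus L_i.$$

By R1 and R3, $L_i$ is a non-empty subset of $X_i$, so the process ends with a list $L$ that partitions $S$. If $\kappa\neq\emptyset$, then $L_0=\kappa$ by R2. Thus $L$ is the list of levels of a faithful ranking.

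Given $\beta\neq\emptyset$, let $L_i$ be the first level that meets $\beta$. No state of $\beta$ was removed earlier, so $\beta\subseteq X_i$. By R4,

$$\kappa*\beta=\kappa*(X_i\cap\beta)=L_i\cap\beta=L[\beta].\tag{4}$$

If $\alpha$ is possible after $A$, take $\beta=\alpha^{-1}(A)$. Then I1, (4) and Observation 1 give the first case of (2). The second case is I2. $\square$

This proves the representation theorem. In both directions, a single ranking serves for all actions and observations, and it is the ranking that represents $*$.

### 4.1 Scope of the Result

The shift cannot be chosen differently on the possible outcomes of $A$. Suppose that a total pre-order on $S\diamond A$ has $(\kappa*\alpha^{-1}(A))\diamond A$ as the set of minimal states of each non-empty $\alpha\subseteq S\diamond A$. It then has the same minima as $\le_{L\diamond A}$ on all two-element sets, so the two pre-orders agree on $S\diamond A$.

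A sequence of actions followed by one observation needs no further argument. We take $A$ to be the composite function, and note that shifting a list by each action in turn gives $L\diamond A$.

For a non-deterministic action, let $X\diamond A$ be the set of all successors of states in $X$, and let $\alpha^{-1}(A)$ be the set of states with some successor in $\alpha$. Identity (3) holds once its right side is intersected with $\alpha$, and both sides are then non-empty exactly when $L_i$ meets $\alpha^{-1}(A)$. Hence both propositions carry over, with the same proofs, if the right side of I1 is intersected with $\alpha$. The unmodified I1 cannot be represented by (2): if $s$ has distinct successors $t,t'$, then for $\kappa=\{s\}$ and $\alpha=\{t\}$ it returns a set containing $t'\notin\alpha$.

## 5. Comparison with Related Work

### 5.1 Earlier Proofs and Constructions

The only earlier argument for this theorem that we know is that of Hunter and Delgrande (2011). It has two ingredients.

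The first is the theorem of Katsuno and Mendelzon (1991). Its proof defines a binary relation from revisions by two-element sets. One then shows that the relation is total, proves transitivity by a case analysis on three-element sets, checks faithfulness, and proves two inclusions between $\kappa*\beta$ and the minimal states of $\beta$. In Proposition 2, the ordering is given by a partition, so totality and transitivity need no proof. The single line (4) replaces both inclusions.

The second ingredient is an exchange of minimization with update. It is asserted without proof, and the example in §3.2 shows that it fails for $\sqsubseteq$. It is also accompanied by the equation $\alpha=\alpha^{-1}(A)\diamond A$, which holds only if $\alpha\subseteq S\diamond A$. Identity (3) replaces both steps. Because the shifted sets may overlap and need not cover $S$, merged states and unreachable states require no separate cases.

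We claim no novelty for the tools. Revising by means of the first set that meets an observation is the idea behind the systems of spheres of Grove (1988). Liberatore (2023) discusses lists of levels, including overlapping ones, and proves (1) for disjoint levels. R4 is the choice axiom of Arrow (1959). Ranking alternatives by repeatedly choosing and removing is familiar in choice theory, where Horan and Sprumont (2015) study it as the *sequential solution*.

Our shift gives a state the least rank of any of its predecessors. This is the usual way to rank a set in the theory of Spohn (1988), and ranking functions have been combined with actions by Boutilier (1995), Hunter (2014), and Hunter and Delgrande (2015). Closest to Observation 1 is work in a modal Situation Calculus. Schwering, Lakemeyer and Pagnucco (2015) progress levels of plausibility through actions, and Schwering and Lakemeyer (2015) regress beliefs after actions to initial conditional beliefs.

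### 5.2 The Situation Calculus

Hunter and Delgrande also show that belief change in the Situation Calculus of Shapiro, Pagnucco, Lespérance and Levesque (2000) is belief evolution, for theories that they call *elementary*. Fix a model of such a theory, an ontic action $A$, and an action $O$ that senses a fluent $F$. The *state* of a situation is its assignment of truth values to fluents. The following features of the model are part of the framework.

1. The initial situations are those accessible from $S_0$. They include $S_0$, and each state is the state of exactly one of them.
2. Actions preserve the plausibility value $pl$ of a situation, and $O$ preserves its state.
3. The situations accessible from $do([A,O],S_0)$ are the situations $do([A,O],\sigma)$ such that $\sigma$ is initial and $do(A,\sigma)$ agrees with $do(A,S_0)$ on $F$.

The belief state at a situation consists of the states of its $pl$-minimal accessible situations. Let $\kappa$ be the belief state at $S_0$. By item 1, $pl$ gives a faithful ranking of states, with levels $L$ and revision operator $\kappa*\beta=L[\beta]$. Likewise, $A$ gives a function on states, which sends the state of an initial situation $\sigma$ to the state of $do(A,\sigma)$.

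Let $\alpha$ be the set of states that agree with $do(A,S_0)$ on $F$. (The statement of their Proposition 10 indexes the observation by $S_0$. Its proof evaluates $F$ after $A$, as we do.)

**Proposition 3** *In a model of an elementary theory, the belief state at $do([A,O],S_0)$ is the result of belief evolution by $\langle A,\alpha\rangle$.*

**Proof** Since $S_0$ is initial, $\alpha$ is possible after $A$. By items 2 and 3, the accessible situations with the plausibility value of level $i$ have $(L_i\diamond A)\cap\alpha$ as their set of states. The belief state is the first of these sets that is non-empty, namely $(L\diamond A)[\alpha]$. By Observation 1, this is $(\kappa*\alpha^{-1}(A))\diamond A$. $\square$

## 6. Discussion

The representation of belief evolution rests on two facts. An AGM revision operator intersects the observation with the first set that it meets in a list, and the operator itself generates that list. Applying an action to every set in the list then turns revision by a pre-image into selection from the observation.

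Like the original theorem, our result concerns infallible actions followed by a single observation. A representation for several conflicting observations must also account for their relative reliability, which we have not treated here.
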